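# Minimax Hellinger risk of a Poisson vector under an arbitrary convex constraint

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — A vector of $p$ independent Poisson counts has its mean in a convex set $T\subset\mathbb R^p_+$, which is otherwise arbitrary. For the loss $\sum(\sqrt{d_i}-\sqrt{\sigma_i})^2$, we show that the minimax risk equals Fano's lower bound, a packing quantity of $T$, to within a factor of order $(\log\log p)^3$. A factor of order $\log\log p$ cannot be avoided. We also determine how far the square-root parallel with Gaussian estimation extends. If $G$ is the Gaussian minimax risk on $\sqrt T$, the Poisson risk lies between constant multiples of $G/\sqrt{\min(1+G,\log ep)}$ and $G$, and both extremes occur. Hence Le Cam's entropy equation can give the wrong order for a convex model at a given sample size. The lower estimate also holds, and is sharp, for the information normalized loss.

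*Key words:* Convex constraint, minimax risk, Fano's inequality, Le Cam's equation, square-root transform.

*Classification A.M.S.:* 62 C 20, 62 F 30, 62 B 10.

## 1. INTRODUCTION

Suppose that counts $X_1,\dots,X_p$ are observed independently, that $X_i$ has the Poisson law with mean $\sigma_i$, and that $\sigma$ is known to belong to a convex set $T\subset\mathbb R^p_+$. We study the order of magnitude of
$$R(T)=\inf_\delta\sup_{\sigma\in T}E_\sigma h^2(\delta(X),\sigma),\qquad h^2(d,\sigma)=\sum_i(\sqrt{d_i}-\sqrt{\sigma_i})^2,$$
uniformly in $p$ and $T$. The means may be arbitrarily small or large.

Up to a factor 4, $h^2$ equals $\sum(d_i-\sigma_i)^2/\max(\sigma_i,d_i)$. It is thus the information normalized loss $\sum(d_i-\sigma_i)^2/\sigma_i$, modified to charge gross overestimates linearly. The minimax risk $\rho(T)$ for the unmodified loss satisfies $R(T)\le\rho(T)\le p$.

Johnstone and MacGibbon (1992, 1993) evaluated $\rho$ for large multiples of a fixed domain, and to within a constant for rectangularly convex sets. Through a dimension-doubling form of the square-root map, they found a close parallel with Gaussian estimation. On the Gaussian side the risk is now known up to constants for every convex set (Neykov, 2022): it solves the local entropy equation of Le Cam (1973) and Birgé (1983).

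That equation always gives an upper bound in the Poisson problem (Birgé, 2007). The matching lower bounds known to us require Kullback–Leibler and squared Hellinger distances to be comparable; see Yang and Barron (1999), Shrotriya and Neykov (2022) for convex classes of bounded densities, and Li, Yi and Neykov (2025) for bounded natural parameters. Without this comparability the usual argument loses a power of $\log p$. Asymptotic equivalence with the Gaussian model also breaks down for small intensities (Ray and Schmidt-Hieber, 2016). Compton et al. (2026) treat convex hulls of arbitrary densities, but their bounds depend on the number of components rather than on the geometry of the particular hull.

This paper has two aims.

(1) To evaluate $R(T)$ for every convex $T$, up to an iterated logarithm. Let $D(\sigma\|q)=\sum[\sigma_i\log(\sigma_i/q_i)-\sigma_i+q_i]$, and define the *Fano number*
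$$F(T)=\sup\Big\{\varepsilon^2:\ \exists\,M\ge2,\ \sigma^1,\dots,\sigma^M\in T,\ q\in\mathbb R^p_+\ \text{ with }\ \min_{j\ne l}h(\sigma^j,\sigma^l)\ge\varepsilon,\ \ \max_jD(\sigma^j\|q)\le\tfrac18\log M\Big\}.\tag1$$
The bound $R\ge F/20$ is classical. We prove the converse $R\le CF(\log\log p)^3$ for large $p$, and give convex sets with $R\ge cF\log\log p$.

(2) To find the exact reach of the Gaussian parallel. Let $G(T)$ be the minimax risk under the same loss $h^2$ when the data are independent $Y_i\sim N(\sqrt{\sigma_i},1/4)$. For convex $T$ we show that
$$\frac{c\,G(T)}{\sqrt{\min\{1+G(T),\log ep\}}}\le R(T)\le C\,G(T),\tag2$$
and that neither side can be improved.

The two-sided results concern $R$. For $\rho$ we obtain the lower bounds only, and Section 3 shows that no corresponding upper bound can hold.

Section 2 gathers standard facts. Section 3 states the theorems, describes the extremal sets and outlines the proofs. Section 4 develops two consequences of convexity, and Section 5 three tools for following a posterior distribution in time. The proofs are completed in Section 6.

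HEURISTICS. — A count in a nearly empty cell can carry a great deal of information while contributing little to $h^2$. Suppose that the vertices of $T$ lie at mutual squared distance $L$, and that each has a private "marker" cell of mean $m\ll L$. The markers are invisible in Gaussian noise when the vertices are numerous, but with Poisson data they identify the vertex.

Convexity gives nature a reply. It can average $m$ randomly chosen vertices, and then a fixed fraction of them will leave no marker. The resulting error is of order $L/m$, while estimating the markers themselves costs $m$. The sum is least when $m=\sqrt L$, which is the square root in (2).

For the converse to Fano's bound, note that if $F$ is small, any posterior distribution can be summarized by a message whose length is a constant times the rate at which the data inform us about it. A bounded amount of further observation then halves that length. About $\log\log p$ halvings suffice.

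*Notation.* — The letters $c,C$ denote positive absolute constants that may change from line to line. Entropy and mutual information, in nats, are $H$ and $I$. The indicator of $A$ is $\{A\}$, and $0/0=0$.

*Definitions.* — (i) Throughout, $T$ is convex and has at least two points. Its $h$-diameter is $\Delta$.

(ii) $K(T)=\inf_\delta\sup_TE_\sigma D(\sigma\|\delta(X))$ is the minimax Kullback–Leibler risk.

(iii) $(X_t)_{t\ge0}$ is a vector of independent Poisson processes with rates $\sigma_i$, and $X=X_1$. The minimax risk for estimating $\sigma$ from $X_s$ is $r(s)=R(sT)/s$. By the minimax theorem (Le Cam, 1986, Ch. 2), $r(s)$ is the supremum, over finitely supported priors on $T$, of the Bayes risks $\sum_iE\operatorname{Var}(\sqrt{\sigma_i}\mid X_s)$.

## 2. DIVERGENCES, FANO'S INEQUALITY AND LE CAM'S EQUATION

The function $h$ is a metric and $h^2$ is jointly convex. Hence, for a random vector $\sigma$ and fixed $d$,
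$$Eh^2(\sigma,E\sigma)\le4Eh^2(\sigma,d).\tag3$$

LEMMA 1. — *The following hold for scalars $x,y,q\ge0$, and so, by summation, for vectors.*

(i) *$h^2(x,y)\le D(x\|y)$. If $x\le Ay$ with $A\ge1$, then $D(x\|y)\le(2+\log A)h^2(x,y)$.*

(ii) $x\{x>4y\}\le4h^2(x,y)$.

(iii) *Put $x_t=tx+(1-t)q$ and $y_t=ty+(1-t)q$, with $0<t\le1$. For $A\ge4$,*
$$h^2(x,y)\le4At^{-2}h^2(x_t,y_t)+4A^{-1}[h^2(x,q)+h^2(y,q)].$$

*Proof.* — Part (i) is standard (Birgé and Massart, 1998), and (ii) is immediate. For (iii) let $x>y$. If $q\le Ax$, then $h^2(x_t,y_t)\ge t^2(x-y)^2/(4Ax)\ge t^2h^2(x,y)/(4A)$. If $q>Ax$, then $h^2(x,y)\le q/A\le4h^2(x,q)/A$ by (ii). ∎

LEMMA 2 (Fano). — *Let $\sigma$ be uniform on $M\ge2$ points at mutual distances at least $\varepsilon$. If $I(\sigma;Z)\le\frac18\log M$, then $Eh^2(\delta(Z),\sigma)\ge\varepsilon^2/20$ for every $\delta$.*

Indeed, Fano's inequality shows that any guess of $\sigma$ is wrong with probability at least $1/5$. Since $I(\sigma;X_s)\le s\,ED(\sigma\|q)$ for every $q$, we have
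$$R\ge F/20,\qquad F\ge c\min(1,\Delta^2),\qquad\max(R,G)\le\Delta^2.\tag4$$
For the middle inequality, take two suitably close points on a segment in $T$, with $q$ their midpoint.

We quote the following from Birgé (2006) for the Gaussian model and Birgé (2007) for the Poisson model.

THEOREM 3. — *There is an absolute $a\in(0,1)$ with the following property. Let $\eta^2\ge1/a$, and let $S$ be a countable set such that each point of $T$ is within $\eta$ of $S$. Suppose that every $h$-ball of radius $x\eta$, $x\ge2$, contains at most $\exp(ax^2\eta^2)$ points of $S$. Then $\max(R,G)\le C\eta^2$.*

Let $N(\varepsilon)$ be the largest number of points of $T$ with all mutual distances in $[\varepsilon,8\varepsilon]$. The solution of *Le Cam's equation* is
$$\Gamma(T)=\sup\{\varepsilon^2:\log N(\varepsilon)\ge a\varepsilon^2\}.$$

PROPOSITION 4. — *For convex $T$, $R\le C\Gamma$ and $c\Gamma\le G\le C\Gamma$.*

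The routine proof is given in Section 6.

## 3. MAIN RESULTS AND OUTLINE OF PROOFS

THEOREM 5. — (i) *Let $T\subset\mathbb R^p_+$ be convex, and put $\Lambda=\min\{\log ep,\ K(T)/R(T)\}$. Then*
$$F(T)/20\le R(T)\le C\,F(T)\log^3(2+\Lambda).$$

(ii) *For every large $p$ there is a convex $T\subset\mathbb R^p_+$ with $R(T)\ge c\,F(T)\log\log p$.*

THEOREM 6. — (i) *The inequalities* (2) *hold for every convex $T\subset\mathbb R^p_+$. The lower one also holds with $\rho$ in place of $R$.*

(ii) *For every large $p$ there is a convex $T\subset\mathbb R^p_+$ with*
$$c\log p\le G(T)\le C\log p,\qquad R(T)\le\rho(T)\le C\sqrt{\log p}.$$

Part (ii) shows that both terms of the minimum in (2) have the right order. The upper bound in (2) is attained by $[1,2]^p$. By Proposition 4, Theorem 6 also holds with $\Gamma$ in place of $G$. So when $\Gamma\ge1$, Le Cam's equation places the risk between $c\sqrt\Gamma$ and $C\Gamma$, and no more can be inferred from $\Gamma$ alone.

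The results carry over to samples of fixed size.

COROLLARY 7. — *Let $\mathcal P$ be a convex set of distributions on $p$ symbols, and let $R_n$ be its minimax risk under $h^2$ from $n\ge1$ independent observations. Then $cR(n\mathcal P)\le nR_n\le CR(n\mathcal P)$. Hence the bounds on $R$ in Theorems* 5 (i) *and* 6 (i) *apply, up to constants, to $nR_n$ with $T=n\mathcal P$.*

*Examples.* — Both extremal sets have the following form. Take a finite set $\mathcal Z$, probability vectors $(\nu_z)_{z\in\mathcal Z}$ on a finite alphabet, and integers $L\ge m\ge1$. As $w$ ranges over the probability vectors on $\mathcal Z$, let $T$ consist of the points
$$\sigma(w)=\Big(\big(L(1+w_z)\big)_{z\in\mathcal Z},\ \ m\sum_zw_z\nu_z\Big).\tag5$$
Call the two blocks the *bulk* and the *markers*. The markers contribute at most $2m$ to $h^2(\sigma(w),\sigma(w'))$. The bulk contributes between $L|w-w'|^2/8$ and $L|w-w'|^2/4$, where $|\cdot|$ is the Euclidean norm.

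For Theorem 6 (ii), $\nu_z$ is the unit mass at $z$. The markers are then the anchor words of a topic model (Arora, Ge and Moitra, 2012). For Theorem 5 (ii), $z$ is a binary word and each marker displays a random half of its bits.

*Proofs of Theorems* 5 (i) *and* 6 (i) *(Outline).* — Both use the fact that $R(sT)$ is nondecreasing in $s$, up to a constant (Proposition 8). We may therefore choose the observation time freely.

Both also give the statistician side information about the average of $\sigma$ and $n-1$ independent copies of it. This reveals little about $\sigma$, yet it supplies an envelope that $\sigma$ exceeds only on cells of small total mass (Lemma 9). Within the envelope, divergence exceeds $h^2$ by a factor of order $\log n$ rather than $\log p$.

For Theorem 6 we then apply Fano's inequality at a short observation time. For Theorem 5 we carry out the halving described in the introduction, measuring errors by a truncated divergence for which successive errors add.

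*Remarks.* — 1. Convexity is essential in (2). Keep only the vertices of the set used for Theorem 6 (ii). Then $G$ remains of order $L=m^2$, whereas $R\le3Le^{-m}$ because one marker identifies $\sigma$.

2. The risk $\rho$ has no upper bound of the kind proved for $R$. Let $T=\{\sigma\in[0,1]^p:\sum(1-\sigma_i)\le1\}$, so that $R,G\le1$. Finite normalized risk forces $\delta_i(x)=0$ whenever $x_i=0$, and so $\rho(T)\ge p/e$.

3. The best exponent of $\log\log p$ in Theorem 5 lies between 1 and 3. We have not determined it.

## 4. AVERAGES OF INDEPENDENT DRAWS

Averaging independent draws from a convex set is Maurey's device (Pisier, 1981). We use it first to make an estimation problem harder.

PROPOSITION 8. — *For convex $T$ and every $m\ge1$, $R(T)\le C\,R(mT)$.*

*Proof.* — We first construct a hard prior whose values all exceed half its mean. Since $sr(s)\le p$, we may choose $s\le1$ with $sr(s)\ge\frac12\sup_{u\le1}ur(u)$. With $v=r(s)$ this gives
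$$sv\ge R(T)/2,\qquad r(s/2)\le4v.$$
Take a finite prior whose Bayes risk at time $s$ is at least $v/2$. Put $q=E[\sigma\mid X_{s/2}]\in T$. By (3), $Eh^2(\sigma,q)\le16v$.

Let $\sigma'$ be a conditionally independent draw from the posterior at time $s$. Then $Eh^2(\sigma,\sigma')\ge v$, and $(\sigma',q)$ has the law of $(\sigma,q)$. Set $\eta=(\sigma+q)/2$ and $\eta'=(\sigma'+q)/2$. Lemma 1 (iii), with $t=1/2$ and $A=256$, gives $Eh^2(\eta,\eta')\ge cv$. So the Bayes risk for estimating $\eta$ from the path $X_{[0,s]}$ is at least $cv$.

Fix a value of $X_{s/2}$ for which this remains true conditionally. The remaining data are Poisson with mean $s\sigma/2$. By thinning them and adding independent counts, one obtains Poisson data with mean $u\eta$ for any $u\le s$. We thus have a finite prior for $\eta\in T$ such that $E\eta=q$, $\eta\ge q/2$, and the Bayes risk is at least $cv$ at every time $u\le s$.

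Now let $n=\lceil m/s\rceil$, draw $\eta^1,\dots,\eta^n$ independently from this prior, and let $\tau\in T$ be their average. A Poisson vector with mean $m\tau$ is a sum of Poisson vectors $Z^j$ with means $(m/n)\eta^j$. Reveal all of $Z=(Z^j)$. The $\eta^j$ are still independent given $Z$, so Bessel's inequality yields
$$\operatorname{Var}(\sqrt{\tau_i}\mid Z)\ge\sum_j\operatorname{Var}\big(g_{ij}(\eta^j_i)\mid Z\big),\qquad g_{ij}(x)=E\Big[\sqrt{(x+Y_{ij})/n}\,\Big|\,Z\Big],$$
where $Y_{ij}=\sum_{l\ne j}\eta_i^l$.

Coordinates with $q_i=0$ may be ignored. The event $E[Y_{ij}\mid Z]\le2nq_i$ has probability at least $1/2$ and is independent of $Z^j$. On this event, for $x\ge q_i/2$, Jensen's inequality gives
$$g_{ij}'(x)\ge\frac1{2\sqrt{n(x+2nq_i)}}\ge\frac1{n\sqrt5}\cdot\frac1{2\sqrt x}.$$
The $j$-th variance is then at least $\operatorname{Var}(\sqrt{\eta^j_i}\mid Z^j)/(5n^2)$. Since $m/n\le s$, summing over $i$ and $j$ gives $r(m)\ge cv/n$. Finally $n\le2m/s$, so $R(mT)\ge csv\ge cR(T)$. ∎

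The second use of averaging produces the envelope.

LEMMA 9. — *Let $\sigma^1,\dots,\sigma^n$ be i.i.d. with finitely many values in $\mathbb R^p_+$, and let $\tau$ be their average. Let $W$ be a discrete variable whose law given $(\sigma^j)$ depends only on $\tau$, and let $d=d(W)\in\mathbb R^p_+$. Then*
$$I(\sigma^1;W)\le I(\tau;W)/n,\qquad E\sum_i\sigma^1_i\{\sigma^1_i>4nd_i\}\le4Eh^2(\tau,d).$$

*Proof.* — Independence gives $\sum_jI(\sigma^j;W)\le I(\sigma^1,\dots,\sigma^n;W)=I(\tau;W)$. By Lemma 1 (ii),
$$\sum_j\sigma^j_i\{\sigma^j_i>4nd_i\}\le n\tau_i\{\tau_i>4d_i\}\le4n\,h^2(\tau_i,d_i).$$
Both claims follow by symmetry in $j$. ∎

## 5. INFORMATION AND QUANTIZATION OF POSTERIORS

The first lemma selects a time at which a given message has little effect on the posterior mean. The selection is in the spirit of the pinning argument of Montanari (2008).

LEMMA 10. — *Let $\sigma$ have finitely many values. Let $U,W$ be discrete variables such that, given $\sigma$, the increments of $X$ after time $s$ are independent of $(U,W,X_{[0,s]})$. Let $\mathcal G_t$ be generated by $W$ and $X_{[0,t]}$. For each $u>0$ there is a nonrandom $t\in[s,s+u]$ with*
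$$E\,D\big(E[\sigma\mid U,\mathcal G_t]\,\big\|\,E[\sigma\mid\mathcal G_t]\big)\le I(U;\sigma\mid\mathcal G_s)/u.$$

*Proof.* — The $\mathcal G_t$-intensity of $X$ is $E[\sigma\mid\mathcal G_{t-}]$. Taking the expected log likelihood ratio gives the familiar identity (Kabanov, 1978; Guo, Shamai and Verdú, 2008)
$$I(\sigma;X_{[s,s+u]}\mid\mathcal G_s)=\int_s^{s+u}E\,D\big(\sigma\,\|\,E[\sigma\mid\mathcal G_t]\big)\,dt.$$
Subtract the same identity with $U$ adjoined to the conditioning. The integrand becomes the quantity to be bounded. The left side becomes $I(U;X_{[s,s+u]}\mid\mathcal G_s)$, which is at most $I(U;\sigma\mid\mathcal G_s)$. ∎

The next lemma turns an upper bound on $F$ into a short description of any random element of $T$.

LEMMA 11. — *Let $f>F(T)$ and $q\in\mathbb R^p_+$, and let $\tau$ take finitely many values in $T$. There is a function $U$ of $\tau$, with values in $T$, such that $h^2(\tau,U)\le f$ and*
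$$H(U)\le\min\big\{9[1+ED(\tau\|q)],\ \ C\log(ep)\,[1+Eh^2(\tau,q)]\big\}.$$

*Proof.* — For the first bound, sort the values of $\tau$ into classes according to $k=\max(1,\lceil D(\tau\|q)\rceil)$, which we may assume finite. Choose a maximal $\sqrt f$-separated subset of each class. By (1) it has at most $e^{8k}$ points. Let $U$ be the chosen point nearest to $\tau$ in its class. Comparison with the geometric law gives $H(k)\le Ek$, so $H(U)\le9Ek$.

For the second bound use $k=\max(1,\lceil h^2(\tau,q)\rceil)$, and put $q^k_i=q_i+k/p$. In class $k$ we have $h^2(\tau,q^k)\le4k$ and $\tau_i\le2q_i+2k\le2p\,q_i^k$. Thus $D(\tau\|q^k)\le4k(2+\log2p)$, and the same argument applies. ∎

We call $U$ a *quantization* of $\tau$.

Finally we need a loss that is comparable with $h^2$ and is minimized by conditional means. Fix $w\in\mathbb R^p_+$ and $n\ge1$. Let $\tilde x_i$ be the point of $S_i=[w_i/(4n),\,4nw_i]$ nearest to $x_i$, and put
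$$B(x,y)=\sum_i\int_{y_i}^{x_i}\frac{x_i-u}{u}\{u\in S_i\}\,du.$$

LEMMA 12. — (i) $h^2(\tilde x,\tilde y)\le B(x,y)\le\min\{D(x\|y),\ 8\log(4n)\,h^2(x,y)\}$.

(ii) *If $w$ and $y$ are $\mathcal G$-measurable and $\tau=E[\sigma\mid\mathcal G]$, then $EB(\sigma,y)=EB(\sigma,\tau)+EB(\tau,y)$.*

*Proof.* — Without the indicator, the integral is $D(x_i\|y_i)$. Hence $D(\tilde x\|\tilde y)\le B(x,y)\le D(x\|y)$. If $x_i\le4y_i$, the remaining bound follows from Lemma 1 (i). Otherwise the $i$-th term is at most $2x_i\log4n$, and Lemma 1 (ii) applies. Part (ii) holds because $B(x,y)=\varphi(x)-\varphi(y)-\nabla\varphi(y)\cdot(x-y)$ for a convex $C^1$ function $\varphi$ determined by $w$ and $n$. ∎

## 6. PROOFS

*Proof of Proposition* 4. — Let $\sigma^1,\dots,\sigma^M\in T$ have mutual distances in $[\varepsilon,8\varepsilon]$, with $\log M\ge a\varepsilon^2$. Replace each $\sigma^j$ by $t\sigma^j+(1-t)\sigma^1$, where $t=a/1024$. The new points lie within squared distance $64t\varepsilon^2$ of $\sigma^1$, so the Gaussian mutual information is at most $128t\varepsilon^2\le\frac18\log M$. They remain $c\varepsilon$-separated, by Lemma 1 (iii) with $A=1024$. Lemma 2 gives $G\ge c\Gamma$. In particular $\Gamma<\infty$.

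Now put $\eta^2=\Gamma+1/a$. An $\eta$-separated subset of $T$ with diameter at most $2^{j+3}\eta$ has log cardinality at most $a\eta^2\sum_{l=0}^j4^l$. This follows by induction on $j$, clustering around a maximal $2^j\eta$-separated subset. Therefore a maximal $\eta$-separated subset of $T$ satisfies the hypothesis of Theorem 3, and $\max(R,G)\le C(1+\Gamma)$. The term 1 can be dropped, because $\max(R,G)\le\Delta^2$ and $\Gamma\ge c\min(1,\Delta^2)$. ∎

*Proof of Theorem* 5 (i). — By (4) only the upper bound is at issue, and we may assume $\Delta\ge1$. Then $F$ and $R$ exceed an absolute constant. Note that $\Lambda\ge1$, and set
$$f=2F,\qquad n=\lceil2+\Lambda R/f\rceil.$$
Fix a finite prior on $T$. We shall bound its Bayes risk at a time of order $\log n$.

*Step 1: side information.* Given $X_1$, let $\sigma^1=\sigma,\sigma^2,\dots,\sigma^n$ be independent posterior draws, with average $\bar\sigma\in T$. Choose estimators $\delta$ and $\delta'$ whose maximum Hellinger and Kullback–Leibler risks are at most $2R$ and $2K$ respectively. By convexity,
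$$Eh^2(\bar\sigma,\delta(X_1))\le2R,\qquad ED(\bar\sigma\|\delta'(X_1))\le2K,$$
and the same bounds hold for $\sigma$. Apply Lemma 11 conditionally on $X_1$. It gives quantizations $W$ of $\bar\sigma$ and $U_0$ of $\sigma$ with
$$H(W\mid X_1)+H(U_0\mid X_1)\le C\Lambda R\le Cnf.$$
Lemma 9, also applied conditionally, yields
$$I(\sigma;W\mid X_1)\le Cf,\qquad E\sum_i\sigma_i\{\sigma_i>4nW_i\}\le4f.\tag6$$

Define $B$ and $\tilde x$ with $w=W$. By Lemma 1 (ii), the coordinates with $\sigma_i<W_i/(4n)$ contribute at most $h^2(\sigma,W)/n$ to $h^2(\sigma,\tilde\sigma)$. Moreover $Eh^2(\sigma,W)\le12R+3f\le Cnf$. Together with (6), this gives
$$Eh^2(\sigma,\tilde\sigma)\le Cf.\tag7$$

*Step 2: halving.* Let $\mathcal G_t$ be generated by $W$ and $X_{[0,t]}$. Starting from $t_0=1$, we construct nonrandom times $t_j$ and vectors $U_j\in T$, each $U_j$ being determined by $\sigma$ and $\mathcal G_{t_j}$. Write
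$$H_j=H(U_j\mid\mathcal G_{t_j}),\qquad e_j=EB(\sigma,U_j).$$
Initially $H_0\le Cnf$ and $e_0\le8f\log4n$.

Given $U_j$, Lemma 10 supplies $t_{j+1}\in[t_j,t_j+18]$ such that $\tau=E[\sigma\mid U_j,\mathcal G_{t_{j+1}}]$ satisfies
$$E\,D\big(\tau\,\|\,E[\sigma\mid\mathcal G_{t_{j+1}}]\big)\le H_j/18.$$
Because $T$ is convex, $\tau\in T$. Given $\mathcal G_{t_{j+1}}$ it has finitely many values; let $U_{j+1}$ be its conditional quantization. (These conditional laws depend only on $W$ and on the counts at finitely many times, so measurability is automatic.) Lemma 11 gives
$$H_{j+1}\le H_j/2+9.$$
Both $U_j$ and $U_{j+1}$ are determined by $U_j$ and $\mathcal G_{t_{j+1}}$. Lemma 12 therefore gives $EB(\sigma,\tau)\le e_j$ and
$$e_{j+1}=EB(\sigma,\tau)+EB(\tau,U_{j+1})\le e_j+8f\log4n.$$
After $k=\lceil\log_2n\rceil$ steps we have $H_k\le Cf$ and $e_k\le Cf\log^2n$.

*Step 3: removal of $U_k$ and $W$.* Apply Lemma 10 to $U_k$ with $u=1$. It gives a time $t\le t_k+1$ at which $\tau=E[\sigma\mid U_k,\mathcal G_t]$ and $y=E[\sigma\mid\mathcal G_t]$ satisfy $ED(\tau\|y)\le H_k$. By Lemma 12,
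$$Eh^2(\tilde\sigma,\tilde y)\le EB(\sigma,y)\le e_k+H_k.$$
In view of (7), the $\mathcal G_t$-measurable estimate $\tilde y$ has risk at most $Cf\log^2n$. By (3), so does $E[\sigma\mid\mathcal G_{t'}]$ for every $t'\ge t$.

Given $\sigma$ and $X_1$, the variable $W$ is independent of the rest of the path. Hence $I(W;\sigma\mid X_{[0,t]})\le Cf$ by (6). Apply Lemma 10 once more, with $W$ in the role of $U$ and no side information. For some $t'\in[t,t+1]$,
$$Eh^2\big(E[\sigma\mid\mathcal G_{t'}],\,E[\sigma\mid X_{t'}]\big)\le Cf.$$
Thus the Bayes risk at time $m=18k+3$ is at most $Cf\log^2n$.

Since $m$ does not depend on the prior, $R(mT)\le Cf\log^3n$. By Proposition 8, $x=R/f$ satisfies
$$x\le C\log^3(2+\Lambda x)\le C[\log(2+\Lambda)+\log(1+x)]^3.$$
This forces $x\le C\log^3(2+\Lambda)$. ∎

*Proof of Theorem* 6 (i). — The upper bound is in Proposition 4. For the lower bound choose $L=\varepsilon^2\in[\Gamma/2,\Gamma]$ and $M=\lceil e^{aL}\rceil$ points of $T$ with mutual distances in $[\varepsilon,8\varepsilon]$. If $L\le1$, then $R\ge cL$ by (4). So let $L>1$ and $\ell=\min(L,\log ep)$. It suffices to prove $R\ge cL/\sqrt\ell$.

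Let $\sigma$ be uniform on the $M$ points. There is a fixed $q^0$ with
$$h^2(\sigma,q^0)\le81L,\qquad\sigma\le e^{C\ell}q^0.\tag8$$
If $\ell=L$, take $q^0=E\sigma$, for which $\sigma\le Mq^0$. Otherwise add $L/p$ to each coordinate of one of the points, which gives $\sigma\le128p\,q^0$. By (8) and Lemma 1 (i), $D(\sigma\|q^0)\le CL\ell$.

Let $\tau\in T$ be the average of $\sigma$ and $n-1$ independent copies. Let $W$ be a Poisson vector with mean $\tau$, independent of the process $X$ given $\sigma$. By convexity $I(\tau;W)\le CL\ell$. Take an estimate $d=d(W)$ with $Eh^2(\tau,d)\le2R$. If $n$ is a sufficiently large constant multiple of $\lceil\ell\rceil$, Lemma 9 gives
$$I(\sigma;W)\le aL/16,\qquad E\sum_i\sigma_i\{\sigma_i>4nd_i\}\le8R.\tag9$$

Put $q_i=\max(q^0_i,d_i)$. Then $Eh^2(\sigma,q)\le Eh^2(\sigma,q^0)+Eh^2(\sigma,d)\le C(L+R)$. Where $\sigma_i\le4nq_i$, Lemma 1 (i) bounds $D(\sigma_i\|q_i)$ by $(2+\log4n)h^2(\sigma_i,q_i)$. Elsewhere $\sigma_i>4nd_i$, and (8) gives $D(\sigma_i\|q_i)\le C\ell\sigma_i$. Therefore, for an absolute $C_1\ge1$,
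$$ED(\sigma\|q)\le\kappa:=C_1(L\log2\ell+\ell R).$$

Set $s=aL/(16\kappa)\le1$. Then $I(\sigma;X_s\mid W)\le aL/16$, and by (9), $I(\sigma;X_s,W)\le\frac18\log M$. Lemma 2 and Proposition 8 now give
$$R\ge c\,R(sT)\ge csL\ge\frac{cL^2}{L\log2\ell+\ell R}.$$
So either $R\ge cL/\log2\ell$ or $R^2\ge cL^2/\ell$. Each implies the claim. The statement for $\rho$ follows from $\rho\ge R$. ∎

*Proof of Theorem* 6 (ii). — In (5) take $L=m^2$, $|\mathcal Z|=\lceil e^{48L}\rceil$, and $\nu_z$ the unit mass at $z$. Squared distances between vertices lie in $[L/4,3L]$. Under the uniform prior on the vertices the Gaussian mutual information is at most $6L$. Hence $L/80\le G\le3L$.

Let $X'_z$ denote the marker counts. Estimate every marker mean by 0, and the $z$-th bulk mean by $L(1+X'_z/m)$. The normalized risk is at most
$$m+L\sum_z\operatorname{Var}(X_z'/m)=m+L/m=2m.$$
Given $p$, take the largest $m$ with $2|\mathcal Z|\le p$ and set the unused coordinates to zero. Then $L$ is of order $\log p$. ∎

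*Proof of Theorem* 5 (ii). — In (5) take $L=m^3$ and $\mathcal Z=\{0,1\}^b$, with $b=32L\,4^m$. Let $\nu_z$ be the law of the word obtained from $z$ by erasing each bit independently with probability $1/2$. The dimension is $2^b+3^b$, whose iterated logarithm is of order $m$. After padding with zeros, it suffices to show that $R\ge cm^3$ and $F\le3m^2$.

*The bound on $R$.* Give the vertices the uniform prior. With probability at least $1/2$, at most $2m$ markers are observed. Given their number, the number of bits erased in all of them is then binomial with mean at least $32L$. So with probability at least $1/4$, at least $16L$ bits remain unseen.

On this event the posterior given the markers is uniform on at least $2^{16L}$ vertices, at mutual squared distances at least $L/4$. The bulk of each vertex has divergence at most $L$ from the constant vector $(L,\dots,L)$. Lemma 2, applied conditionally, gives $R\ge cL$.

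*The bound on $F$.* Suppose that $\sigma(w^1),\dots,\sigma(w^M)$ and $q$ satisfy (1) with $\varepsilon^2>3m^2$. Then $|w^j-w^l|^2>4/m$ for $j\ne l$. Put $k^j_z=\lfloor mw^j_z\rfloor$. Since $|w^j-k^j/m|^2\le1/m$, the vectors $k^j$ are distinct.

Let $V$ be uniform on $\{1,\dots,M\}$. Given $V$, draw $Z$ from $w^V$, and draw $\beta\in\{0,1\}$ with $P(\beta=1\mid V,Z)=k_Z^V/(mw_Z^V)$. Let $Y$ be $Z$ after independent erasures, and write $\pi=P(\beta=1)$.

List each $z$ exactly $k^V_z$ times, pad the list with blanks to length $m$, and permute it at random. The list determines $V$. Each entry is distributed like the variable that equals $Z$ if $\beta=1$ and is blank otherwise. Hence
$$\log M\le m\,[\log2+\pi H(Z\mid\beta=1)].\tag{10}$$

By the chain rule, a random half of the bits of a word carries on average at least half its entropy; this is a form of Shearer's inequality. Given $V$ and $\beta=1$, the word $Z$ has at most $m$ values. It follows that
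$$I(V;Y\mid\beta=1)\ge\tfrac12H(Z\mid\beta=1)-\log m.$$
Also $\pi I(V;Y\mid\beta=1)\le I(V;Y)+\log2$. The marker block of $\sigma(w^V)$ is $m$ times the law of $Y$ given $V$, so
$$mI(V;Y)\le ED(\sigma(w^V)\|q)\le\tfrac18\log M.$$
Substituting in (10) gives $\log M\le\frac14\log M+m(2\log m+3)$, whence $\log M\le4m^2$. But (1) also implies
$$\varepsilon^2\le4\max_jh^2(\sigma(w^j),q)\le\tfrac12\log M\le2m^2,$$
a contradiction. ∎

*Proof of Corollary* 7. — Define $r(s)$ and $\Delta\le\sqrt2$ for $T=\mathcal P$. The vector $X_s$ is a sample whose size $N$ is Poisson with mean $s$, whatever the parameter. Bayes risks decrease with sample size, so
$$r(n/2)\ge R_n/2,\qquad r(4n)\le R_n+\Delta^2/n.$$
Here we used $P(N\le n)\ge1/2$ for $s=n/2$, and $P(N<n)\le1/n$ for $s=4n$. The two-point argument behind (4) gives $nR_n\ge c\min(1,n\Delta^2)\ge c\Delta^2$. Hence $cR(4n\mathcal P)\le nR_n\le4R(n\mathcal P/2)$, and Proposition 8 completes the proof. ∎

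## REFERENCES

S. ARORA, R. GE and A. MOITRA, Learning Topic Models: Going beyond SVD, *Proc. 53rd IEEE Symp. Found. Comput. Sci.*, 2012, pp. 1-10.

L. BIRGÉ, Approximation dans les espaces métriques et théorie de l'estimation, *Z. Wahrsch. Verw. Gebiete*, Vol. **65**, 1983, pp. 181-237.

L. BIRGÉ, Model Selection via Testing: an Alternative to (Penalized) Maximum Likelihood Estimators, *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. **42**, 2006, pp. 273-325.

L. BIRGÉ, Model Selection for Poisson Processes, *IMS Lecture Notes Monogr. Ser.*, Vol. **55**, 2007, pp. 32-64.

L. BIRGÉ and P. MASSART, Minimum Contrast Estimators on Sieves: Exponential Bounds and Rates of Convergence, *Bernoulli*, Vol. **4**, 1998, pp. 329-375.

S. COMPTON, G. LUGOSI, J. MOURTADA, J. QIAN and N. ZHIVOTOVSKIY, Ratio Covers of Convex Sets and Optimal Mixture Density Estimation, arXiv:2602.16142, 2026.

D. GUO, S. SHAMAI and S. VERDÚ, Mutual Information and Conditional Mean Estimation in Poisson Channels, *IEEE Trans. Inform. Theory*, Vol. **54**, 2008, pp. 1837-1849.

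I. M. JOHNSTONE and K. B. MACGIBBON, Minimax Estimation of a Constrained Poisson Vector, *Ann. Statist.*, Vol. **20**, 1992, pp. 807-831.

I. M. JOHNSTONE and K. B. MACGIBBON, Asymptotically Minimax Estimation of a Constrained Poisson Vector via Polydisc Transforms, *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. **29**, 1993, pp. 289-319.

Yu. M. KABANOV, The Capacity of a Channel of the Poisson Type, *Theory Probab. Appl.*, Vol. **23**, 1978, pp. 143-147.

L. LE CAM, Convergence of Estimates under Dimensionality Restrictions, *Ann. Statist.*, Vol. **1**, 1973, pp. 38-53.

L. LE CAM, *Asymptotic Methods in Statistical Decision Theory*, Springer, New York, 1986.

Y. LI, G. YI and M. NEYKOV, Minimaxity and Efficiency in Exponential Family Regression: From Star-Shaped to Convex Constraints, arXiv:2503.10794, 2025.

A. MONTANARI, Estimating Random Variables from Random Sparse Observations, *European Trans. Telecomm.*, Vol. **19**, 2008, pp. 385-403.

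M. NEYKOV, On the Minimax Rate of the Gaussian Sequence Model under Bounded Convex Constraints, arXiv:2201.07329, 2022.

G. PISIER, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980-1981*, École Polytechnique, 1981.

K. RAY and J. SCHMIDT-HIEBER, The Le Cam Distance between Density Estimation, Poisson Processes and Gaussian White Noise, arXiv:1608.01824, 2016.

S. SHROTRIYA and M. NEYKOV, Revisiting Le Cam's Equation: Exact Minimax Rates over Convex Density Classes, arXiv:2210.11436, 2022.

Y. YANG and A. BARRON, Information-Theoretic Determination of Minimax Rates of Convergence, *Ann. Statist.*, Vol. **27**, 1999, pp. 1564-1599.
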